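# Sharp Convergence Rates for the Polynomial Approximation of Infinite-dimensional Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider linear problems in a normed space with finitely many equalities and a norm bound, and study the error made by restricting the variable to finite-dimensional subspaces. Devolder, Glineur and Nesterov bounded this error by a multiple of the best approximation error $E_n$ of an optimal solution. Assuming throughout a Slater condition, we show that $E_n$ can be replaced by the modulus of smoothness of the space at a multiple of $E_n$. For polynomials of degree $n$ in $L^q([-1,1]^d)$, $1\le q\le\infty$, we determine the optimal convergence exponent for data of every Hölder smoothness, with no assumption on the solution. If $1<q<\infty$, the conjugate exponent $p$ is not an even integer and the data are smooth enough, then $n^{p+1}$ times the error converges, and we identify its limit. For smooth data, $p+1$ is also the optimal exponent in $W^{k,q}(-1,1)$, $2<q\le\infty$.

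## 1 Introduction

Replacing an unknown function by a finite combination of basis functions is a method that goes back to Rayleigh and Ritz. Its analysis traditionally compares the error of the method with the error of best approximation. Devolder, Glineur and Nesterov [6] did this for linear problems with a norm constraint. Let $P^*$ be the optimal value, $P_n^*$ the optimal value over a subspace $X_n$, and $E_n(x_{\rm opt})$ the distance from an optimal solution to $X_n$. Under solvability, Slater and non-degeneracy assumptions, their Theorem 3 gives

$$0\le P_n^*-P^*\le C\,E_n(x_{\rm opt}).\tag{1}$$

Mohajerin Esfahani, Sutter, Kuhn and Lygeros [10] later treated conic constraints. Their general bound is also linear in an approximation error, and in Hilbert spaces they refine it to a product of two such errors. For polynomial optimization on a box, the related approximation of measures by polynomial densities has error $O(n^{-2})$ [5]. We know of no sharp rates for the scheme of [6] in general Lebesgue or Sobolev spaces.

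In this work we keep the Slater condition, drop non-degeneracy, and obtain such rates. Theorem 1 replaces the right-hand side of (1) by the modulus of smoothness, which gives $E_n^{\min(q,2)}$ in $L^q$ for $1<q<\infty$. Even this bound can be far from the true error, and our main results use the data instead of the solution. Take polynomials of degree $n$ in $L^q([-1,1]^d)$, data of Hölder smoothness $s$, and $1/p+1/q=1$. Theorem 2 shows that the error is $O(n^{-r})$, with the optimal exponent

$$r=\begin{cases}\min(s,2)&\text{if }q=1,\\ 2s&\text{if }p\text{ is an even integer},\\ \min(ps,\,2s,\,p+1)&\text{otherwise.}\end{cases}\tag{2}$$

In the last case, if $q<\infty$ and $\min(ps,2s)>p+1$, Theorem 3 expresses $\lim n^{p+1}(P_n^*-P^*)$ as an integral over the zero set of the dual solution. No regularity of that set is assumed. Theorem 4 treats Sobolev spaces on an interval with $q>2$.

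Several ingredients come from elsewhere. The modulus of smoothness is used as in greedy approximation [11], and multipliers are bounded as in [10]. Measuring errors by a convexity gap is standard for finite elements [1, 4]. The threshold $1+1/p$ and the splitting into intervals of monotonicity come from the study of superposition operators [2, 3]. The cases $q=1,\infty$ use classical positive kernels, as in [5]. Passing to entire functions of exponential type follows Bernstein's limit theorems; see [7, 8] for recent versions concerning best approximation in norm.

## 2 Problem class and examples

Let $X$ be a real normed space, $c,a_1,\dots,a_L\in X'$, $b\in\mathbb R^L$ and $M>0$. With $[Ax]_i=\langle a_i,x\rangle$, the problem is

$$P^*=\inf_{x\in X}\langle c,x\rangle\ \text{ s.t. }\ Ax=b\ \text{ and }\ \|x\|\le M.\tag{P}$$

We call $c,a_1,\dots,a_L$ the *data*. The supply problem of [6] has this form with $X=L^\infty$. Its optimal plans typically jump between their bounds, and then the right-hand side of (1) does not tend to zero.

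A simpler example is $X=L^q(-1,1)$, $L=0$, $M=1$ and $\langle c,x\rangle=-\int tx(t)\,dt$. Its solution is a multiple of $|t|^{p-1}\operatorname{sgn}t$. If $1<q<\infty$ and $p$ is not an even integer, the polynomial approximation error of this function has the classical order $n^{-(p+1)/q}$ [12]. We shall see that $P_n^*-P^*$ has exact order $n^{-(p+1)}$. For $q=4$, bound (1) thus gives $n^{-7/12}$, while the true order is $n^{-7/3}$.

## 3 Finite-dimensional approximations

Let $X_1\subset X_2\subset\cdots$ be finite-dimensional subspaces of $X$. Restricting (P) to $X_n$ gives a problem $({\rm P}_n)$ with value $P_n^*$. Our standing assumption is the Slater condition of [6]:

**(S)** There are $N$ and $\hat x\in X_N$ with $A\hat x=b$ and $R:=\|\hat x\|<M$.

In Section 5, $X_n$ consists of the polynomials of total degree at most $n$ on $\Omega=[-1,1]^d$. We substitute $t_i=\cos\theta_i$, with $\theta\in\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Then $dt$ becomes $w\,d\theta$, where $w=2^{-d}\prod_i|\sin\theta_i|$. The space $X_n$ becomes the space of trigonometric polynomials that are even in each variable and have frequencies in $nK$, where $K=\{\xi:|\xi|_1\le1\}$.

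The *spectrum* of a function is the support of its Fourier transform. A *kernel* is a real Schwartz function $Z$ on $\mathbb R^d$ that is even in each variable. With $h=1/n$, we write

$$Z_h*x(\theta)=\int Z(z)\,x(\theta+hz)\,dz.$$

If $Z$ has spectrum in $K$, and $x$ is bounded, periodic and even in each variable, then $Z_h*x\in X_n$. We use two such kernels.

1. The kernel $V$ satisfies $\hat V=1$ near $0$. Hence $\int VQ=Q(0)$ for every polynomial $Q$.
2. The kernel $W$ is the probability density proportional to $\prod_i\zeta(z_i/d)$. Here $\zeta$ is an even Schwartz function, nonincreasing on $[0,\infty)$, with $\zeta(0)=1$ and spectrum in $[-1,1]$. One may take a multiple of $\int_z^\infty\tau\psi(\tau)^2d\tau$, where $\psi\neq0$ is a real even Schwartz function with spectrum in $[-\frac12,\frac12]$.

Constants $C$ and $c_0>0$ are independent of $n$ and may change from line to line. We write $\langle z\rangle=1+|z|$, and $O(h^\infty)$ means $O(h^m)$ for every $m$.

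## 4 Convergence of the approximations

### 4.1 Upper bound in terms of the solution

The modulus of smoothness of $X$ is

$$\rho(\tau)=\sup\{\tfrac12(\|x+y\|+\|x-y\|)-1:\ \|x\|=1,\ \|y\|\le\tau\}.$$

It always satisfies $\rho(\tau)\le\tau$. In $L^q$ and its subspaces, $\rho(\tau)\le C\tau^{\min(q,2)}$ for $1<q<\infty$ [9].

**Lemma 1.** *Assume (S). Suppose that $x_{\rm opt}$ solves (P), that $\hat x$ does not, and that $E_n=E_n(x_{\rm opt})\to0$. There is $\Lambda$ such that, for all large $n$, some $u\in X_n$ satisfies*

$$Au=b,\qquad\langle c,u\rangle=P^*,\qquad\|u\|\le M+2M\rho(\Lambda E_n/M).$$

*Proof.* Let $Tx=(\langle c,x\rangle,Ax)$. The subspaces $T(X_n)$ are constant from some index $N'$ on, and they then contain $Tx_{\rm opt}$ because $E_n\to0$. Let $S:T(X_{N'})\to X_{N'}$ be a linear right inverse of $T$. For a best approximation $v\in X_n$ of $x_{\rm opt}$, put $u=v+ST(x_{\rm opt}-v)$. Then $Tu=Tx_{\rm opt}$ and $\|u-x_{\rm opt}\|\le\Lambda E_n$, with $\Lambda=1+\|S\|\|T\|$.

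Every optimal solution has norm $M$, since otherwise moving it away from $\hat x$ would lower the cost. As $T(2x_{\rm opt}-u)=Tx_{\rm opt}$, it follows that $\|2x_{\rm opt}-u\|\ge M$. It remains to use $\|u\|+\|2x_{\rm opt}-u\|\le2M(1+\rho(\Lambda E_n/M))$. □

### 4.2 Two-sided bounds in terms of the data

For $g\in X'$, let $\|g\|_{(n)}$ be the norm of its restriction to $X_n$, and put $\Delta_n(g)=\|g\|-\|g\|_{(n)}$. Let $\mathcal D$ be the span of the data and $\mathcal A=\{\sum_iy_ia_i-c:y\in\mathbb R^L\}$. On $\mathcal A$, define

$$\phi(g)=\langle c+g,\hat x\rangle-M\|g\|,\qquad\phi_n(g)=\phi(g)+M\Delta_n(g).$$

**Lemma 2.** *Assume (S) and $n\ge N$. Then $P^*=\max\phi$ and $P_n^*=\max\phi_n$. Any maximizers $g^*$ of $\phi$ and $g_n$ of $\phi_n$ satisfy*

$$M\Delta_n(g^*)\le P_n^*-P^*\le M\Delta_n(g_n).\tag{3}$$

*Proof.* For $g=\sum y_ia_i-c$ we have

$$\phi(g)=\inf_{\|x\|\le M}\big(\langle c,x\rangle-\langle y,Ax-b\rangle\big)\le P^*.$$

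As a function of the right-hand side, the value of (P) is convex on $A(X)$. It is finite near $b$ by (S), so it has a subgradient $y$ at $b$. This $y$ gives equality. The same argument applies in $X_n$. Finally, (3) follows from $\phi_n(g^*)\le P_n^*$ and $\phi(g_n)\le P^*$. □

We call $g^*$ a *dual solution*.

### 4.3 Convergence result

**Theorem 1.** *Assume (S), and let $\vartheta_n=\max\{\Delta_n(g):g\in\mathcal D,\ \|g\|\le1\}$.*

1. *If $x_{\rm opt}$ solves (P) and $E_n(x_{\rm opt})\to0$, there is $\Lambda$ such that, for all large $n$,*
$$P_n^*-P^*\le\frac{4M^2\|c\|}{M-R}\,\rho\Big(\frac{\Lambda E_n(x_{\rm opt})}{M}\Big).$$
2. *If $n\ge N$ and $\vartheta_n<1$, then, whether or not (P) is solvable,*
$$P_n^*-P^*\le M\|c\|\,\frac{M+R}{M-R}\,\frac{\vartheta_n}{1-\vartheta_n}.$$
3. *If $\vartheta_n\to0$ and the dual solution $g^*$ is unique, then $g_n\to g^*$.*

*Proof.* 1. We may assume that $\hat x$ is not optimal and that the point $u$ of Lemma 1 has $\|u\|>M$. With $\alpha=(\|u\|-M)/(\|u\|-R)$, the point $(1-\alpha)u+\alpha\hat x$ is feasible for $({\rm P}_n)$. Its cost is at most $P^*+2M\|c\|\alpha$, which gives the bound.

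2. We have $-M\|c\|\le\phi_n(g_n)\le R\|c\|-(M-R)\|g_n\|_{(n)}$. Hence

$$(1-\vartheta_n)\|g_n\|\le\|g_n\|_{(n)}\le\|c\|\frac{M+R}{M-R},$$

and we apply (3).

3. The sequence $g_n$ is bounded in the finite-dimensional space $\mathcal D$, and $\phi(g_n)=P_n^*-M\Delta_n(g_n)\to P^*$. So every limit point maximizes $\phi$. □

*Remark 1.* In every normed space, $\rho$ is the right function in part 1. For $0<\tau\le\frac12$, take $x,y$ achieving at least half of $\rho(\tau)$, and a unit functional $g$ with $\langle g,x\rangle=1$. After possibly changing the sign of $y$, we have $\|x+y\|-\langle g,x+y\rangle\ge\rho(\tau)/2$. The instance $L=0$, $M=1$, $c=-g$, $X_1=\operatorname{span}(x+y)$ then has $E_1(x)\le\tau$ and $P_1^*-P^*\ge\rho(\tau)/3$.

## 5 Specific classes of infinite-dimensional problems

For $s>0$, let $\mathrm{Lip}_s$ be the space of bounded functions whose derivatives up to order $\lceil s\rceil-1$ are bounded, those of top order being Hölder continuous with exponent $s-\lceil s\rceil+1$. Thus $\mathrm{Lip}_1$ consists of Lipschitz functions. We put $\mu=\min(p,2)$ and $\sigma=\min(s,2)$.

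### $X$ is the Lebesgue space $L^q$

Let $X=L^q(\Omega)$. We identify the data with functions in $L^p(\Omega)$, and write $f(\theta)=g(\cos\theta)$. The map $g\mapsto f$ is bounded on $\mathrm{Lip}_s$.

Until Theorem 2 we assume $1<p<\infty$. Define

$$J(a)=|a|^{p-1}\operatorname{sgn}a,\qquad G(a,v)=\frac{|a|^p}{p}+\frac{|v|^q}{q}-av.$$

The function $G$ is nonnegative, convex in $v$, and vanishes exactly when $v=J(a)$. Moreover,

$$G(\alpha a,J(\alpha)v)=|\alpha|^pG(a,v),\qquad|v|^q\le C(G(a,v)+|a|^p),$$

and $G(1,1+e)\le Ce^2$ for bounded $e$. Minimizing along rays gives

$$\Gamma_n(g):=\min_{u\in X_n}\int_\Omega G(g,u)\,dt=\frac{\|g\|^p-\|g\|_{(n)}^p}{p}.\tag{4}$$

In particular, $\Delta_n(g)\le p\,\Gamma_n(g)$ when $\|g\|=1$.

#### Upper bound on $\Gamma_n$

In Lemmas 3 and 4, $f$ ranges over a bounded set of periodic functions in $\mathrm{Lip}_s$, and $u=V_h*J(f)$. Put $\delta=h|\nabla f|+h^\sigma$ if $s>1$, and $\delta=h^s$ if $s\le1$. Let

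$$\Phi(\delta,a)=\delta^p\min(1,\delta/|a|)^2.$$

**Lemma 3.** *At every point, $G(f,u)\le C\big(h^{\mu s}+\Phi(\delta,f)\big)$.*

*Proof.* Fix $\theta$. Let $a=f(\theta)$ and $D(z)=f(\theta+hz)-a$, and let $D_0$ be the Taylor polynomial of $D$ at $0$ of degree $\lceil s\rceil-1$. Then

$$|D|+|D_0|\le C\delta\langle z\rangle^s,\qquad|D-D_0|\le Ch^s\langle z\rangle^s.$$

If $|a|\le\delta$, then $|u|\le C\delta^{p-1}$, so $G(a,u)\le C\delta^p$.

Otherwise we may assume $a>\delta$. Fix an integer $m\ge p+2$, and let $Q$ be the Taylor polynomial of $J(1+y)$ at $0$ of degree $m-1$. Then

$$|J(1+y)-Q(y)|\le C|y|^m\qquad\text{for all }y\in\mathbb R.\tag{5}$$

We also have $|Q(D/a)-Q(D_0/a)|\le C(h^s/a)\langle z\rangle^{ms}$ and $\int VQ(D_0/a)=1$. Therefore $u=a^{p-1}(1+e)$, with $|e|\le C(h^s/a+(\delta/a)^m)\le C$, and

$$G(a,u)=a^pG(1,1+e)\le C\big(a^{p-2}h^{2s}+a^p(\delta/a)^{2m}\big).$$

The first term is at most $Ch^{\mu s}$ because $h^s\le a\le C$. The second is at most $C\Phi(\delta,a)$. □

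**Lemma 4.** *We have $\int_{\mathbb T^d}G(f,u)\le Ch^{\min(\mu s,\,p+1)}$. If $\mu s>p+1$, there is $\gamma>0$ such that, uniformly in $f$ and $\eta>0$,*

$$\int_{\{|\nabla f|\le\eta\}}G(f,u)\le C\eta^\gamma h^{p+1}+o(h^{p+1}).$$

*Proof.* By Lemma 3 it suffices to integrate $\Phi(\delta,f)$. For $s\le1$ it is at most $h^{ps}$, so let $s>1$. The function $\Phi$ increases with $\delta$, and $\Phi(\alpha\delta,a)\le\alpha^{p+2}\Phi(\delta,a)$ for $\alpha\ge1$. Hence

$$\Phi(\delta,f)\le Ch^{p\sigma}+C\sum_j\Phi(h|\partial_jf|,f).$$

Fix $j$ and all variables except $\theta_j$. The set $\{\partial_jf\ne0\}$ is a union of disjoint arcs $I$, at whose endpoints $\partial_jf$ vanishes. On each arc, $f$ is monotone and $|\partial_jf|\le C|I|^{\sigma-1}$. Taking $f$ as integration variable gives, for any $\beta>0$,

$$\int_{I\cap\{|\partial_jf|\le\beta\}}\Phi(h|\partial_jf|,f)\,d\theta_j\le h^p\beta^{p-1}\int_{\mathbb R}\min(1,h\beta/|a|)^2da=4h^{p+1}\beta^p.$$

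Take $\beta=C|I|^{\sigma-1}$. If $p\sigma\ge p+1$, the arc contributes at most $Ch^{p+1}|I|$. If $p\sigma<p+1$, it contributes at most $Ch^{p\sigma}|I|$. This follows from the last display when $|I|>h$, and from the pointwise bound $\Phi\le(h\beta)^p$ when $|I|\le h$. Summing over the arcs and integrating over the other variables proves the first claim, because $\min(p\sigma,p+1)=\min(ps,p+1)$.

If $\mu s>p+1$, then $p\sigma>p+1$, so $\gamma=p-1/(\sigma-1)$ is positive. Take instead $\beta=\min(\eta,C|I|^{\sigma-1})$. Then $\beta^p\le C\eta^\gamma|I|$, which proves the second claim. □

#### The limit of $n^{p+1}\Gamma_n$

Let $\mathcal B$ be the set of real tempered distributions on $\mathbb R$ with spectrum in $[-1,1]$. By the Paley–Wiener–Schwartz theorem, they are real analytic functions of polynomial growth. Define

$$\kappa_p=\inf_{F\in\mathcal B}\int_{\mathbb R}G(\tau,F(\tau))\,d\tau.$$

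For $\ell>0$, put $F_\ell(\tau)=\ell^{p-1}F(\tau/\ell)$. This scaling divides the spectrum by $\ell$, multiplies the integral by $\ell^{p+1}$, and fixes $J$.

**Lemma 5.** *The constant $\kappa_p$ is finite, and it is positive unless $p$ is an even integer. The infimum is unchanged if we require $F-J=O(|\tau|^{-m})$ at infinity for every $m$.*

*Proof.* Let $F^0=V_1*J$ in dimension one. By (5),

$$F^0(\tau)/J(\tau)=\int V(z)J(1+z/\tau)\,dz=1+O(|\tau|^{-m})$$

for every $m$. So $G(\tau,F^0)$ is integrable and $\kappa_p<\infty$.

A minimizing sequence is bounded in $\mathcal E=L^q(\mathbb R,\langle\tau\rangle^{-p-2}d\tau)$. A weak limit point $F^*$ lies in $\mathcal B$, and it is a minimizer by convexity. If $\kappa_p=0$, then $J=F^*$ is analytic, so $p$ is an even integer.

Finally, let $F=\zeta(\epsilon\tau)F^*+(1-\zeta(\epsilon\tau))F^0$. Then $F-J$ decreases rapidly, and $F_{1+\epsilon}\in\mathcal B$. By convexity,

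$$\int G(\tau,F)\le\kappa_p+\int(1-\zeta(\epsilon\tau))\,G(\tau,F^0),$$

and the last integral tends to $0$ with $\epsilon$. □

For a continuously differentiable $g$, let $\Sigma=\{t\in(-1,1)^d:g(t)=0,\ \nabla g(t)\ne0\}$ and

$$\mathcal I(g)=\int_\Sigma\Big(\sum_{i=1}^d\sqrt{1-t_i^2}\,|\partial_ig|\Big)^{p+1}\frac{d\mathcal H^{d-1}}{|\nabla g|}.$$

Here $\mathcal H^{d-1}$ is surface measure. For $d=1$, this reads $\mathcal I(g)=\sum_{t\in\Sigma}|g'(t)|^p(1-t^2)^{(p+1)/2}$.

**Lemma 6.** *Suppose that $p$ is not an even integer, $\mu s>p+1$, and $g_n\to g$ in $\mathrm{Lip}_s$. Then $\mathcal I(g)<\infty$ and $n^{p+1}\Gamma_n(g_n)\to\kappa_p\mathcal I(g)$.*

*Proof.* **Step 1: level sets.** Since $s>1$, we have $f_n\to f$ in $C^1$. Put $\tau_n=f_n/h$, $\lambda=|\nabla f|_1$ and $\mathcal O=\{\nabla f\ne0\}\subset\mathbb T^d$. Let $\nu$ be the measure $w|\nabla f|^{-1}\mathcal H^{d-1}$ on $\{f=0\}\cap\mathcal O$. A change of variables gives $\mathcal I(g)=\int\lambda^{p+1}d\nu$.

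Let $\nu_{n,\tau}$ be the measure $w|\nabla f_n|^{-1}\mathcal H^{d-1}$ on $\{\tau_n=\tau\}$. For a compact $S\subset\mathcal O$ and large $n$, the coarea formula reads

$$h^{-1}\int_S\varphi\,w\,d\theta=\int_{\mathbb R}\int_S\varphi\,d\nu_{n,\tau}\,d\tau.\tag{6}$$

Using $f_n$ as a local coordinate shows two things. The masses $\nu_{n,\tau}(S)$ are uniformly bounded. Also, $\int\chi\,d\nu_{n,\tau}\to\int\chi\,d\nu$ for $\chi\in C_c(\mathcal O)$, uniformly for bounded $\tau$.

**Step 2: freezing coefficients.** Let $Z$ be a kernel, let $H(\theta,\tau)$ be continuous with $|H|\le C\langle\tau\rangle^\alpha$ for some real $\alpha$, and put $r_n=Z_h*H(\cdot,\tau_n(\cdot))$. The increment $\tau_n(\theta+hz)-\tau_n(\theta)$ is bounded by $C|z|$. It converges to $\nabla f(\theta)\cdot z$, uniformly in $\theta$ and for bounded $z$. Since $Z$ decreases rapidly, we obtain the following.

* (a) For fixed $T$, uniformly on $\{|\tau_n|\le T\}$,
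$$r_n(\theta)=\int Z(z)\,H\big(\theta,\tau_n(\theta)+\nabla f(\theta)\cdot z\big)\,dz+o(1).$$
* (b) Everywhere, $|r_n|\le C\langle\tau_n\rangle^\alpha$.
* (c) If $H$ is bounded and vanishes for $\theta$ outside a compact set, then $r_n=O(h^\infty)$ outside any neighbourhood of that set.

**Step 3: lower bound.** Let $u_n$ attain $\Gamma_n(g_n)$. By Lemma 4, $\int G(f_n,u_n)w\le Ch^{p+1}$. Take a closed ball $S\subset\mathcal O\cap\{w>0\}$, a continuous $\chi$ with $0\le\chi\le1$ supported in its interior, and a constant $0<\ell<\min_{\operatorname{supp}\chi}\lambda$. We claim that

$$\liminf h^{-p-1}\int\chi\,G(f_n,u_n)\,w\ \ge\ \kappa_p\,\ell^{p+1}\int\chi\,d\nu.\tag{7}$$

We may assume $m:=\int\chi\,d\nu>0$. Put

$$m_n(\tau)=\int\chi\,d\nu_{n,\tau},\qquad Y_n(\tau)=h^{1-p}\int\chi u_n\,d\nu_{n,\tau}.$$

By (6) and Jensen's inequality,

$$\int m_n\,G(\tau,Y_n/m_n)\,d\tau\le h^{-p-1}\int\chi\,G(f_n,u_n)\,w\le C,$$

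where the first integrand is $0$ if $m_n=0$. As $m_n$ is uniformly bounded, $Y_n$ is bounded in $\mathcal E$. Pass to a subsequence realizing the lower limit in (7), along which $Y_n$ converges weakly to some $mU$. Since $m_n\to m$ locally uniformly, weak lower semicontinuity on bounded intervals shows that the lower limit is at least $m\int G(\tau,U)$. So (7) follows if $U$ has spectrum in $[-1/\ell,1/\ell]$.

Let $\hat\psi$ be smooth and compactly supported in $\{|\xi|>1/\ell\}$. Put $\beta=\min_{\operatorname{supp}\chi}\lambda/\ell>1$, and choose a kernel $Z$ with spectrum in $\beta K$ and $\hat Z=1$ near $K$. On $S$, the weight $w$ equals a trigonometric polynomial $\omega=\pm2^{-d}\prod\sin\theta_i$. The frequencies of $\omega u_n$ lie in $(n+d)K$. Hence, for large $n$,

$$\int Y_n\psi\,d\tau=h^{-p}\int\omega u_n\,\chi\,\psi(\tau_n)=h^{-p}\int\omega u_n\,r_n,\qquad r_n=Z_h*\big(\chi\,\psi(\tau_n)\big).$$

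For $\theta\in\operatorname{supp}\chi$, the spectrum of $z\mapsto\psi(\tau+\nabla f(\theta)\cdot z)$ does not meet $\beta K$. The integral in (a) therefore vanishes. Together with (b) for $\alpha=-p-3$, this gives $|r_n|\le o(1)\langle\tau_n\rangle^{-p-2}$ uniformly.

By (c) and the bound $\int|u_n|^qw\le C$, the complement of $S$ contributes $O(h^\infty)$. On $S$ we use

$$h^{1-p}|u_n|\le1+|h^{1-p}u_n|^q\le C\big(\langle\tau_n\rangle^p+h^{-p}G(f_n,u_n)\big).$$

By (6), the contribution of $S$ is at most

$$o(1)\,h^{-1}\int_S\big(\langle\tau_n\rangle^{-2}+h^{-p}G(f_n,u_n)\big)w=o(1).$$

Thus $\int U\psi=0$, which proves (7).

Now fix $\epsilon>0$ and a compact $S_0\subset\mathcal O\cap\{w>0\}$. Choose finitely many pairs $(\chi_i,\ell_i)$ as above, with $\sum\chi_i\le1$, with equality on $S_0$, and with $\ell_i\ge(1-\epsilon)\lambda$ on $\operatorname{supp}\chi_i$. Add the inequalities (7), let $\epsilon\to0$ and exhaust $\mathcal O\cap\{w>0\}$. This gives $\liminf h^{-p-1}\Gamma_n(g_n)\ge\kappa_p\mathcal I(g)$. In particular, $\mathcal I(g)<\infty$.

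**Step 4: upper bound.** Fix $\epsilon,\eta,T>0$. By Lemma 5, choose $F\in\mathcal B$ with $F-J$ rapidly decreasing and $\int G(\tau,F)\le\kappa_p+\epsilon$. Choose $V$ with $\hat V=1$ near $(1+\epsilon)^{-1}K$, and now put $\ell(\theta)=(1+\epsilon)\lambda(\theta)$.

Let $\chi\in C_c(\mathcal O)$ be a function of $|\nabla f|$, with $0\le\chi\le1$ and $\chi=1$ where $|\nabla f|\ge\eta$. Let $S\subset\mathcal O$ be a compact neighbourhood of its support. Define

$$u_n^0=V_h*J(f_n),\qquad r_n=V_h*\big(\chi\cdot(F_\ell-J)(\tau_n)\big),\qquad u_n=u_n^0+h^{p-1}r_n.$$

All functions involved are even in each variable, so $u_n\in X_n$. We estimate $G(f_n,u_n)$ on three regions.

*Outside $S$.* By (c), $G(f_n,u_n)=G(f_n,u_n^0)+O(h^\infty)$.

*On $S\cap\{|\tau_n|>T\}$.* By (b), $|h^{1-p}u_n^0|\le C\langle\tau_n\rangle^{p-1}$ and $|r_n|\le C\langle\tau_n\rangle^{-3}$. Moreover, $|\partial_vG(\tau,v)|\le|\tau|+|v|^{q-1}$. Using Lemma 3 with $\delta\le Ch$, we get

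$$G(f_n,u_n)\le G(f_n,u_n^0)+Ch^p\langle\tau_n\rangle^{-2}\le C\big(h^{\mu s}+h^p\langle\tau_n\rangle^{-2}\big).$$

By (6), this region contributes at most $C'h^{p+1}/T+o(h^{p+1})$, with $C'$ independent of $T$.

*On $S\cap\{|\tau_n|\le T\}$.* The spectrum of $z\mapsto F_{\ell(\theta)}(\tau+\nabla f(\theta)\cdot z)$ lies in $(1+\epsilon)^{-1}K$, so its integral against $V$ is $F_{\ell(\theta)}(\tau)$. Applying (a) to $r_n$ and to $h^{1-p}u_n^0=V_h*J(\tau_n)$ gives

$$h^{1-p}u_n=\chi F_\ell(\tau_n)+(1-\chi)h^{1-p}u_n^0+o(1).$$

By convexity,

$$G(f_n,u_n)\le h^p\chi\,G(\tau_n,F_\ell(\tau_n))+(1-\chi)\,G(f_n,u_n^0)+o(h^p).$$

This region has weighted measure $O(h)$, by (6).

We now add the three contributions. For large $n$, the function $1-\chi$ vanishes where $|\nabla f_n|>2\eta$. Lemma 4 and Step 1 therefore give

$$\limsup h^{-p-1}\Gamma_n(g_n)\le(\kappa_p+\epsilon)(1+\epsilon)^{p+1}\mathcal I(g)+C\eta^\gamma+C'/T,$$

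where $C$ is independent of $\eta$ and $T$. Let $T\to\infty$, then $\eta\to0$, then $\epsilon\to0$. □

#### Convergence results

**Theorem 2.** *Let $1\le q\le\infty$, $s>0$, $X=L^q([-1,1]^d)$, and let $r$ be given by (2). If (S) holds and the data belong to $\mathrm{Lip}_s$, then*

$$P_n^*-P^*=O(n^{-r}).$$

*Conversely, for every positive sequence $\epsilon_n\to0$ there is such an instance with $P_n^*-P^*\ge\epsilon_nn^{-r}$ for infinitely many $n$.*

*Proof.* **Upper bounds.** The unit sphere of $\mathcal D$ is bounded in $\mathrm{Lip}_s$. By Theorem 1, it suffices to show $\Delta_n(g)\le Ch^r$ on this sphere. For $1<p<\infty$ not an even integer, this follows from (4) and Lemma 4.

If $p$ is an even integer, Jackson's theorem gives a polynomial $v$ of degree at most $n/(p-1)$ with $|g-v|\le Ch^s$. Then $v^{p-1}\in X_n$ and

$$G(g,v^{p-1})=\frac{g^p-v^p}{p}-v^{p-1}(g-v)\le Ch^{2s}.$$

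If $q=\infty$, take $u=W_h*\operatorname{sgn}f$, so that $|u|\le1$. Since $w\le1$ and $W$ is even,

$$\Delta_n(g)\le\int_{\mathbb T^d}(|f|-fu)=\int_{\mathbb T^d}(f-W_h*f)\operatorname{sgn}f\le Ch^\sigma.$$

If $q=1$, we may assume $f(\theta^0)=\max|f|=1$. Then $1-f(\theta^0+hz)\le Ch^\sigma|z|^\sigma$. Periodizing $W((\theta-\theta^0)/h)$ and symmetrizing it in each variable gives a nonnegative element of $X_n$. Testing $g$ against it yields

$$\Delta_n(g)\le Ch^\sigma\,\frac{\int|z|^\sigma W(z)w(\theta^0+hz)\,dz}{\int W(z)w(\theta^0+hz)\,dz}.$$

Put $\Pi=\prod_i(|\sin\theta_i^0|+h)$. The numerator is at most $C\Pi$. The denominator is at least $c_0\Pi$, as one sees by integrating over a small fixed cube around $0$.

**Lower bounds.** We take $L=0$, $M=1$ and $c=-g$, so that $P_n^*-P^*=\Delta_n(g)$.

*Exponent $p+1$.* Take $g=t_1$. For $1<p<\infty$ not an even integer, (4) and Lemma 6 give $\Delta_n(g)\ge c_0n^{-p-1}$. For $q=\infty$, let $u\in X_n$ satisfy $|u|\le1$. Bernstein's inequality gives $|\partial_1u|\le2n$ for $|t_1|\le\frac12$. Thus $u(t_1,t')-u(-t_1,t')\le1$ for $0<t_1<1/(4n)$, and $\int(|t_1|-t_1u)\ge c_0n^{-2}$.

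*Exponent $\mu s$, for $1\le p<\infty$.* Let $a=0$ if $p\le2$, and $a=1$ otherwise. Choose nonzero smooth functions $\chi_j$ with disjoint compact supports in $(0,\pi)^d$, and put

$$\psi_j(\cos\theta)=n_j^{-s}\chi_j(\theta)\cos(2n_j\theta_1),\qquad g=a+\sum_{j\ge1}\psi_j.$$

We scale $\chi_j$ so that $\|\psi_j\|_{\mathrm{Lip}_s}\le2^{-j-1}$ for every choice of the integer $n_j$. Then $g\in\mathrm{Lip}_s$.

For $u\in X_{n_j}$, the function $u\prod\sin\theta_i$ has frequencies in $(n_j+d)K$ and Fourier coefficients bounded by $C\|u\|$. Since $\chi_j$ is smooth, $\|\psi_j\|_{(n_j)}=O(n_j^{-\infty})$, and in particular $\int\psi_j=O(n_j^{-\infty})$. Hence, for large $n_j$,

$$\|g\|^p-\|g-\psi_j\|^p=\int\big(|a+\psi_j|^p-a^p\big)\ge c_jn_j^{-\mu s},$$

where for $a=1$ we used $(1+y)^p\ge1+py+c_0y^2$ on $|y|\le\frac12$. Since $\|g\|_{(n_j)}\le\|g-\psi_j\|+\|\psi_j\|_{(n_j)}$, we obtain $\Delta_{n_j}(g)\ge c_j'n_j^{-\mu s}$ for large $n_j$. The constant $c_j'>0$ and the threshold depend on $j$, but not on the other $n_i$. It remains to choose increasing $n_j$ beyond these thresholds with $\epsilon_{n_j}\le c_j'$.

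*The case $q=1$.* Take $g=1-|t_1|^\sigma\in\mathrm{Lip}_s$, and let $u\in X_n$ have norm $1$. Bounding the trigonometric polynomial $u\sin\theta_1$ by the sum of the moduli of its coefficients in $\theta_1$ gives

$$\sqrt{1-t_1^2}\,|u(t_1,t')|\le Cn\int_{-1}^1|u(\tau,t')|\,d\tau.$$

So the slab $|t_1|\le c_0/n$ carries at most half of the mass of $|u|$. Therefore $1-\int gu\ge\int|t_1|^\sigma|u|\ge\frac12(c_0/n)^\sigma$. □

**Theorem 3.** *Let $X=L^q([-1,1]^d)$ with $1<q<\infty$, and suppose that $p$ is not an even integer. Assume (S), and let the data belong to $\mathrm{Lip}_s$ with $\min(p,2)\,s>p+1$. If $c\notin\operatorname{span}(a_i)$, the dual solution $g^*$ is unique and nonzero, and*

$$\lim_{n\to\infty}n^{p+1}(P_n^*-P^*)=\kappa_p\,M\,\frac{\mathcal I(g^*)}{\|g^*\|_p^{\,p-1}}<\infty.$$

*The limit is positive exactly when $g^*$ has a zero in $(-1,1)^d$ at which its gradient does not vanish.*

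(If $c\in\operatorname{span}(a_i)$, the objective is constant on the feasible set and $P_n^*=P^*$ for $n\ge N$.)

*Proof.* We have $0\notin\mathcal A$. If $\phi$ had two maximizers, the norm would be affine on the segment joining them. By strict convexity of $L^p$ they would be proportional, which would force $0\in\mathcal A$. So $g^*$ is unique and nonzero.

The proof of Theorem 2 shows that $\vartheta_n\to0$. By Theorem 1, $g_n\to g^*$ in $\mathcal D$, hence in $\mathrm{Lip}_s$. By (4),

$$\Delta_n(g_n)=\big(\|g^*\|^{1-p}+o(1)\big)\Gamma_n(g_n),$$

and the same holds with $g^*$ in place of $g_n$. Applying Lemma 6 to both sides of (3) gives the limit. The last statement follows from $\kappa_p>0$. □

*Remark 2.* For $1<q\le\infty$, the upper bound of Theorem 2 remains true on any subset of $\Omega$ of positive measure, provided the data are restrictions of $\mathrm{Lip}_s$ functions. Indeed, the integrands $G(g,u)$ and $|g|-gu$ are nonnegative. The limit in Theorem 3 is proved only for the cube, and we have no closed form for $\kappa_p$.

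### $X$ is the Sobolev space $W^{k,q}$

Let $X=W^{k,q}(-1,1)$, $k\ge1$. As in [6], the norm is $(\sum_{j\le k}\|x^{(j)}\|_q^q)^{1/q}$, with a maximum when $q=\infty$. We call a functional *smooth* if

$$\langle g,x\rangle=\sum_{j=0}^k\int_{-1}^1\gamma_jx^{(j)},\qquad\gamma_k\in\mathrm{Lip}_2,\quad\gamma_0,\dots,\gamma_{k-1}\in\mathrm{Lip}_1.$$

**Theorem 4.** *Let $2<q\le\infty$. If (S) holds and the data are smooth, then $P_n^*-P^*=O(n^{-p-1})$. For some such instance, $P_n^*-P^*\ge c_0n^{-p-1}$ for all large $n$.*

*Proof.* For the upper bound, we estimate $\Delta_n(g)$ uniformly over unit vectors $g\in\mathcal D$. Their coefficients $\gamma_j$ can be chosen uniformly bounded in the spaces above. The examples again have $L=0$, $M=1$ and $c=-g$.

**The case $q<\infty$.** Let $x$ be the unit vector with $\langle g,x\rangle=1$, and put $\varphi_j=J^{-1}(x^{(j)})$. The optimality condition for $x$ is $\langle g,v\rangle=\sum_j\int\varphi_jv^{(j)}$ for all $v\in X$. As in (4),

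$$\frac{1-\|g\|_{(n)}^p}{p}=\min_{u\in X_n}\sum_j\int G(\varphi_j,u^{(j)}).\tag{8}$$

Testing the optimality condition with functions whose first $k$ Taylor coefficients at $-1$ vanish gives

$$\varphi_k(t)=\gamma_k(t)+\sum_{j<k}\int_t^1\frac{(\tau-t)^{k-1-j}}{(k-1-j)!}\,(\gamma_j-\varphi_j)(\tau)\,d\tau.$$

For $j<k$, the functions $\varphi_j$ are bounded by the Sobolev embedding. So $\varphi_k$ and $x^{(k)}$ are bounded. Since $q>2$, the $\varphi_j$ with $j<k$ are then Lipschitz, and hence $\varphi_k\in\mathrm{Lip}_2$. All these bounds are uniform in $g$.

Let $f=\varphi_k(\cos\theta)$. Define $u\in X_{n+k}$ by $u^{(k)}(\cos\theta)=V_h*J(f)$ and $u^{(j)}(1)=x^{(j)}(1)$ for $j<k$. By Lemma 4 with $s=2$, we have $\int G(\varphi_k,u^{(k)})\le Ch^{p+1}$.

The error $e=V_h*J(f)-J(f)$ is $O(h^{p-1})$, because $J(f)\in\mathrm{Lip}_{p-1}$. It has no frequencies in $[-c_0n,c_0n]$. Thus, for $\psi=\mathbf 1_{[0,\theta]}\sin$, which has uniformly bounded variation,

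$$\Big|\int e\psi\Big|=\Big|\int e\,(\psi-V_{h/c_0}*\psi)\Big|\le Ch^p.$$

It follows that $|u^{(j)}-x^{(j)}|\le Ch^p$ for $j<k$. As $q>2$, this gives $G(\varphi_j,u^{(j)})\le Ch^{2p}\le Ch^{p+1}$. Now (8), with $n+k$ in place of $n$, proves the upper bound.

For the lower bound, choose $x$ with $x^{(k)}=J(t)$ and $x^{(j)}\ge1$ for $j<k$. Put $\gamma_j=J^{-1}(x^{(j)})$, so that $\gamma_k=t$ and $g$ is smooth. Its norm is attained at $x/\|x\|$, and as in (8),

$$\frac{\|g\|^p-\|g\|_{(n)}^p}{p}=\min_{u\in X_n}\sum_j\int G(\gamma_j,u^{(j)})\ge\Gamma_n(t).$$

By Lemma 6, $\Gamma_n(t)\ge c_0n^{-p-1}$.

**The case $q=\infty$.** Let $\|x\|\le1$. Extend $x^{(k)}$ to $\mathbb R$ by even reflections about $\pm1$, with period $4$, and extend $x$ by integration. Here we convolve in the variable $t$: let $h=4/n$, $W_h(t)=W(t/h)/h$ and $v=W_h*x$. Then $|v^{(k)}|\le1$, and $v^{(j)}-x^{(j)}=O(h^2)$ on $[-1,1]$ for $j\le k-2$.

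The function $y=x^{(k-1)}$ satisfies $y(2-\tau)=2y(1)-y(\tau)$. So, for $0\le t\le1$,

$$v^{(k-1)}(t)=\int_{-1}^1\big[W_h(t-\tau)-W_h(2-t-\tau)\big]y(\tau)\,d\tau+2y(1)\int_{-1}^1W_h(2-t-\tau)\,d\tau+O(h^2).$$

The weights are nonnegative because $W$ is even and nonincreasing on $[0,\infty)$, and their total is at most $1$. The case $t\le0$ is symmetric. Hence $\|v\|\le1+Ch^2$.

For $\gamma\in\mathrm{Lip}_2$, the reflected extension $\tilde\gamma$ has a derivative of bounded variation on a period. Therefore

$$\int_{-1}^1\gamma\,(v^{(k)}-x^{(k)})=\int_{-1}^1(W_h*\tilde\gamma-\tilde\gamma)\,x^{(k)}=O(h^2).$$

This handles the term $j=k$ of $\langle g,v-x\rangle$. It also handles $j=k-1$ after an integration by parts, since $v^{(k-1)}(\pm1)=y(\pm1)$ by symmetry. Thus $\langle g,v-x\rangle=O(h^2)$.

Bernstein's inequality gives $|v^{(n+1)}|\le(n/4)^{n+1-k}$. So the Taylor polynomial of $v$ at $0$ of degree $n$ approximates $v$ in $X$ within $(n/4)^{n+1-k}/(n+1-k)!$, which is exponentially small. Taking the supremum over $x$ gives $\Delta_n(g)\le Cn^{-2}$.

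For the lower bound, let $\langle g,x\rangle=\int tx^{(k)}$. Its norm is $1$, attained at $t^k\operatorname{sgn}t/k!$. The $L^\infty$ example in the proof of Theorem 2 gives $\|g\|_{(n)}\le1-c_0n^{-2}$. □
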